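\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}

\title{Importance sampling with random observations:\\
a short proof of the Bochner integrability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonz\'alez, Elvira and M\'iguez have proposed a criterion for importance
sampling from the prior when the data are random: the $L^2$ error is
$\mathcal{O}(N^{-1/2})$, uniformly over test functions bounded by one, if and
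only if the posterior-to-prior density is Bochner square-integrable. They first
stated it for arbitrary priors. A revision restricts it to non-atomic priors
and derives necessity from the asymptotic variance of the estimator. We give a
short and elementary proof. Testing against random signs on a grid bounds the
mean square error from below by the expected sum of the squared weights, and
Jensen's inequality does the rest. Neither a central limit theorem nor a law of
large numbers is used. The proof has explicit constants and covers every prior
with finitely many atoms. No larger class of priors is possible: for each prior
with infinitely many atoms we exhibit a likelihood for which the original
statement is false. A small modification gives the $L^p$ form of the criterion.
\end{abstract}

\section{Introduction}

Posterior expectations are seldom available in closed form, and Monte Carlo
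methods are the usual substitute. A basic question about any such method is
which models it can handle with an error of order $N^{-1/2}$, where $N$ is the
number of samples.

\subsection{Motivation and background}

The simplest importance sampling (IS) scheme for a posterior law $\pi_y$ draws
$N$ points from the prior $\pi_0$ and weights them by their likelihoods. Let
$\ell_y=\sd\pi_y/\sd\pi_0$. For a fixed observation $y$ and a test function
bounded by one, Agapiou \emph{et al.}\ \cite[Theorem~2.1]{APSS} showed that the
mean square error is at most $4\pi_0(\ell_y^2)/N$.

Gonz\'alez, Elvira and M\'iguez \cite{GEM} let the observation be a random
variable (r.v.) $Y$ drawn from the model, and call $y\mapsto\ell_y$ the
\emph{link function}. Their main theorem \cite[Theorem~3.2]{GEM} asserts that
an $L^2$ error bound $C\|f\|_\infty/\sqrt N$ holds for all $N$ and all bounded
$f$ exactly when
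\[
K_2:=\E\big[\pi_0(\ell_Y^2)\big]<\infty .
\]
Sufficiency follows by integrating the bound of \cite{APSS}. The substance of
the theorem is necessity.

\subsection{Impact of self-normalisation}

The IS estimator is a ratio, and $(K_2-1)/N$ is the averaged relative variance
of its denominator. A noisy denominator need not make the ratio noisy, because
the numerator may fluctuate with it. Any proof of necessity has to rule out
this cancellation, and the argument in \cite{GEM} does not (see
Section~\ref{sec:comparison}). The revised version \cite{GEMrev} assumes a
non-atomic prior and gives a new proof, based on the asymptotic variance and a
construction of Rademacher functions. It also treats $L^p$ errors. We know of
no other proof of necessity.

\subsection{Contributions}

Let $C_2$ be the best constant in the error bound and let $m$ be the number of
atoms of the prior. We prove that
\[
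K_2-m\;\le\;C_2^2\;\le\;4K_2
\]
whenever $m<\infty$. The idea is that the error measure, sampler minus
posterior, has point masses at the particles, and a non-atomic posterior cannot
cancel them. A test function with independent signs on the cells of a fine grid
detects these masses at every fixed $N$.

We do not prove the equivalence for $m=\infty$, because it is false there. For
every such prior we construct a model that satisfies the hypotheses of
\cite{GEM} and has $C_2\le9$ and $K_2=\infty$. Our proof therefore covers
exactly those priors for which the criterion holds for all likelihoods.

Several ingredients are borrowed. The upper bound and its proof are those of
\cite{APSS}. Bounding a worst-case error from below by averaging over random
signs on disjoint cells is Bakhvalov's technique \cite{Bak}; see also
\cite{KR}. Sign-valued test functions and the role of non-atomicity already
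appear in \cite{GEMrev}. Extracting point masses with a kernel that shrinks to
the diagonal is familiar from Wiener's theorem on Fourier coefficients of
measures, and applying Jensen's inequality to a normalising sum is a standard
device. What we add is the combination of these into a direct proof, the
treatment of atoms, and the counterexample.

\subsection{Outline of the paper}

Section~\ref{sec:IS} sets up the model and the sampler.
Section~\ref{sec:random} states the criterion and its $L^p$ form.
Section~\ref{sec:special} contains the counterexample.
Section~\ref{sec:comparison} compares our argument with the earlier ones, and
Section~\ref{sec:conclusions} concludes. The theorems are proved in the
appendices. The main one needs only Appendices~\ref{app:upper}
and~\ref{app:main}.

\subsection{Summary of notation}

\begin{itemize}
\item For a finite signed measure $\nu$ we write $\nu(f)=\int f\,\sd\nu$ and
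$\nu\{x\}=\nu(\{x\})$. A point $x$ is an atom of $\nu$ if $\nu\{x\}\ne0$.
\item $B(\mX)$ is the set of bounded real Borel functions on $\mX$, with
supremum norm $\|\cdot\|_\infty$.
\item For a r.v.\ $Z$ and an event $G$, $\|Z\|_p=\E[|Z|^p]^{1/p}$ and
$\E[Z;G]=\E[Z\one_G]$.
\item The integer part $\lfloor x\rfloor$ of a vector is taken coordinatewise.
\end{itemize}

\section{Importance samplers}\label{sec:IS}

\subsection{Model}\label{sec:model}

We use the setting of \cite{GEM}, without the superscript that records the
dimension. The state and the observation take values in Borel sets
$\mX\subseteq\R^{d_x}$ and $\mY\subseteq\R^{d_y}$.
\begin{itemize}
\item The state has prior law $\pi_0$. We denote its set of atoms by $A$ and
their number by $m\in\{0,1,\dots,\infty\}$.
\item Given the state $x$, the observation $Y$ has a Lebesgue density
$g(y\mid x)=g_y(x)$ on $\mY$. This density is jointly measurable and strictly
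positive, and $g_y\in L^2(\pi_0)$ for each $y$.
\end{itemize}
The law of $Y$, the link function and the posterior are, respectively,
\[
\eta(\sd y)=\pi_0(g_y)\,\sd y,\qquad
\ell_y=\frac{g_y}{\pi_0(g_y)},\qquad
\pi_y(\sd x)=\ell_y(x)\,\pi_0(\sd x).
\]
Note that $\pi_0(\ell_y)=1$ and that $\pi_y$ has no atoms outside $A$. Nothing
below changes if $g_y\in L^2(\pi_0)$ holds only for $\eta$-almost every $y$.

\subsection{Importance sampler}

Let $X^1,X^2,\dots$ be iid with law $\pi_0$ and independent of $Y$, and put
$\pi_0^N=N^{-1}\sum_{i=1}^N\delta_{X^i}$. The sampler returns
\[
\pi_y^N=\sum_{i=1}^Nw^i\delta_{X^i},\qquad
w^i=\frac{g_y(X^i)}{\sum_{j=1}^Ng_y(X^j)}
   =\frac{\ell_y(X^i)}{\sum_{j=1}^N\ell_y(X^j)} .
\]
Equivalently, $\pi_y^N(f)=\pi_0^N(\ell_yf)/\pi_0^N(\ell_y)$.

\subsection{Error bounds}

The bound for a fixed observation is known. We include its short proof for
completeness.

\begin{theorem}[Agapiou \emph{et al.}\ \cite{APSS}]\label{thm:fixed}
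For every $y\in\mY$, $f\in B(\mX)$ and $N\ge1$,
\[
\|\pi_y^N(f)-\pi_y(f)\|_2\le
\frac{2\,\|\ell_y\|_{L^2(\pi_0)}\|f\|_\infty}{\sqrt N}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Random observations}\label{sec:random}

We now evaluate the posterior and the weights at $y=Y$, so that expectations
run over both the observation and the particles.

\subsection{Bochner integrability}

For $1\le p<\infty$, let
\[
K_p:=\int_\mY\|\ell_y\|_{L^2(\pi_0)}^p\,\eta(\sd y)\in[1,\infty].
\]
The map $\ell:\mY\to L^2(\pi_0)$ is always strongly measurable. Indeed,
$y\mapsto\|\ell_y-\varphi\|_{L^2(\pi_0)}$ is measurable for each $\varphi$ by
Tonelli's theorem, so rounding $\ell_y$ to the nearest of the first $n$ terms
of a dense sequence in $L^2(\pi_0)$ gives simple functions that converge to
$\ell$. Hence $\ell$ lies in the Bochner space $L^p(\mY;L^2(\pi_0))$ if and
only if $K_p<\infty$.

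\subsection{Approximation errors}

Define the worst-case error and the best error constant by
\[
e_p(N):=\sup_{\|f\|_\infty\le1}\|\pi_Y^N(f)-\pi_Y(f)\|_p,\qquad
C_p:=\sup_{N\ge1}\sqrt N\,e_p(N)\in[0,\infty].
\]

\begin{theorem}\label{thm:main}
Every model of Section~\ref{sec:model} satisfies
\begin{equation}\label{eq:main}
C_2^2\le4K_2\qquad\text{and}\qquad K_2\le C_2^2+m .
\end{equation}
Consequently, if $\pi_0$ is non-atomic or has finitely many atoms, the
following are equivalent.
\begin{enumerate}
\item[(i)] For some $C<\infty$, the bound
$\|\pi_Y^N(f)-\pi_Y(f)\|_2\le C\|f\|_\infty/\sqrt N$ holds for all $N\ge1$ and
all $f\in B(\mX)$.
\item[(ii)] $\ell\in L^2(\mY;L^2(\pi_0))$.
\end{enumerate}
For any prior, (ii) implies (i) with $C=2\sqrt{K_2}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $K_2\ge1$, one may also take $C=2K_2$. This is the form of the constant
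in \cite{GEM}: $K_2$ times a factor independent of $d_x$ and $d_y$. The same
test functions yield the $L^p$ extension introduced in \cite{GEMrev}. We have
not tried to optimise its constants.

\begin{theorem}\label{thm:Lp}
\begin{enumerate}
\item[(a)] If $1\le p\le2$, then $C_p\le2K_p^{1/p}$ and
$K_p^{1/p}\le\sqrt3\,C_p+\sqrt m$.
\item[(b)] If $2<p<\infty$, then $C_p\le B_p\,\E[\pi_0(\ell_Y^p)]^{1/p}$, where
$B_p$ depends only on $p$. If in addition $m=0$, then $K_p^{1/p}\le C_p$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:Lp}.
\end{proof}

\begin{remark}
Take a family of models indexed by $d_x$, and $p\in[1,2]$. If $K_p\le P(d_x)$
for a polynomial $P$, then $C_p\le2P(d_x)^{1/p}\le2P(d_x)$. This contains the
polynomial and the dimension-free error bounds of
\cite[Theorem~3.3 and Corollary~3.4]{GEM}.
\end{remark}

\section{Special cases}\label{sec:special}

We look at the two extremes, $m=0$ and $m=\infty$.

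\subsection{Non-atomic priors}

For $m=0$, \eqref{eq:main} reads $K_2\le C_2^2\le4K_2$. The lower bound is
attained when $g(y\mid x)$ does not depend on $x$, since then $K_2=1$ and
$C_2^2=\sup_{\|f\|_\infty\le1}\operatorname{Var}_{\pi_0}(f)\le1$. Moreover,
inequality \eqref{eq:ess} in the proof shows that, for every $N$,
\[
e_2(N)^2\ge\E[1/\mathrm{ESS}],
\]
where $\mathrm{ESS}=1/\sum_i(w^i)^2$ is the usual effective sample size.

\subsection{Priors with infinitely many atoms}

Suppose that the observation almost identifies an atom of the prior. The
sampler is then almost exact once that atom has been drawn, however large its
weight. The mean square error behaves like the expected mass of the atoms not
yet drawn, the \emph{missing mass} \cite{BK}, which is $\mathcal O(1/N)$ for
geometrically decreasing masses. The next result makes this precise.

\begin{proposition}\label{prop:counter}
Let $\pi_0$ have infinitely many atoms. There is a conditional density $g$ on
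$\mY=[0,\infty)$, with $0<g\le1$, for which $C_2\le9$ and $K_2=\infty$.
\end{proposition}

\begin{proof}
Choose atoms $a_1,a_2,\dots$ whose masses $q_k=\pi_0\{a_k\}$ satisfy
$q_1\le1/2$ and $q_{k+1}\le q_k/2$. Set
\[
h_k=\tfrac12\big(\one_{\{a_k\}}+q_k^2\big)\quad(k\ge1),\qquad
h_0=1-\sum_{k\ge1}h_k,\qquad
g(y\mid x)=h_{\lfloor y\rfloor}(x).
\]
Since $\sum_kq_k^2\le1/3$, we have $1/3\le h_0\le1$. Thus $g$ is a conditional
density with $0<g\le1$, and all the assumptions of Section~\ref{sec:model}
hold. For $k\ge1$ we have $\Pb(\lfloor Y\rfloor=k)=\pi_0(h_k)\le q_k$ and
$\pi_0(h_k^2)\ge q_k/4$. Therefore
\[
K_2=\sum_{k\ge0}\frac{\pi_0(h_k^2)}{\pi_0(h_k)}=\infty .
\]

Now let $\|f\|_\infty\le1$ and fix $y$. If $\lfloor y\rfloor=0$, then
$\ell_y\le3$, so $\pi_0(\ell_y^2)\le3$ and Theorem~\ref{thm:fixed} bounds the
mean square error by $12/N$.

If $\lfloor y\rfloor=k\ge1$, write $a=a_k$, $q=q_k$ and $\bar f=f-\pi_y(f)$.
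Then
\[
\ell_y=\frac{\one_{\{a\}}+q^2}{q+q^2},\qquad
\pi_y=\frac{\delta_a+q\pi_0}{1+q},\qquad
\pi_y^N(f)-\pi_y(f)=\frac{\pi_0^N(\ell_y\bar f)}{\pi_0^N(\ell_y)} .
\]
At $a$ we have $\ell_y\le1/q$ and $|\bar f|\le2q$. Elsewhere $\ell_y\le1$ and
$|\bar f|\le2$. So $\ell_y\bar f$ is bounded by $2$ and has mean zero under
$\pi_0$, which gives $\E[\pi_0^N(\ell_y\bar f)^2]\le4/N$. Let $M$ be the number
of particles equal to $a$. The denominator $\pi_0^N(\ell_y)$ is at least $1/2$
unless $M<Nq/2$, and by Markov's inequality
\[
\Pb(M<Nq/2)\le2^{Nq/2}\,\E[2^{-M}]=2^{Nq/2}(1-q/2)^N\le e^{-Nq/8}.
\]
The error never exceeds $2$, so the mean square error at $y$ is at most
$16/N+4e^{-Nq/8}$.

Averaging over $Y$ and using $q_k\le2(q_k-q_{k+1})$, we obtain
\[
e_2(N)^2\le\frac{16}N+4\sum_{k\ge1}q_ke^{-Nq_k/8}
\le\frac{16}N+8\int_0^\infty e^{-Ns/8}\,\sd s=\frac{80}N. \qedhere
\]
\end{proof}

\section{Comparison with some existing results}\label{sec:comparison}

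\subsection{The original argument}

In \cite[Appendix~E]{GEM} the squared error is expanded into three terms, and
the integrability of one term is inferred from that of the sum. This inference
is not valid. The sum is at most $4\|f\|_\infty^2$ in every model, and for
$f\equiv1$ the three terms cancel exactly. Proposition~\ref{prop:counter} shows
that no repair is possible without a further hypothesis.

\subsection{The argument through the asymptotic variance}

The proof for non-atomic priors in \cite[Appendix~E.1]{GEMrev}, which treats
general $p$, is divided into three steps. It bounds an integrated power of the
asymptotic variance, constructs Rademacher functions, and then recovers $K_p$.
The asymptotic variance of the sampler is
\[
\pi_0\big(\ell_y^2\,(f-\pi_y(f))^2\big),
\]
see \cite[Eq.~(2.3)]{APSS}. A proof along these lines has two costs. It needs
the central limit theorem for the ratio estimator, with a passage from weak
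convergence to moments. It must also remove the centring term $\pi_y(f)$, which
calls for a sequence of test functions of modulus one whose posterior means
tend to zero.

Appendix~\ref{app:main} has neither cost. It works at fixed $N$, so the
asymptotic variance never appears and there is no centring term to remove. Its
test functions are given by one formula, the same for every prior and
likelihood, and only their covariance is used. Non-atomicity enters only as
$\pi_y\{x\}=0$, which is why atoms can be accommodated in one more line.

\section{Conclusions}\label{sec:conclusions}

The necessity of Bochner square-integrability rests on two finite-sample
inequalities. For a non-atomic prior, the worst-case mean square error
dominates the expected sum of the squared weights, and $N$ times that
expectation dominates a truncated second moment of the link function. Each atom
of the prior contributes at most one to $K_2$. The criterion of \cite{GEM}
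therefore holds for all likelihoods when the prior has finitely many atoms, and
by Proposition~\ref{prop:counter} only then.

\appendix

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:upper}

Since $\pi_0^N(\ell_yf)=\pi_y^N(f)\,\pi_0^N(\ell_y)$ and $\pi_0(\ell_y)=1$,
\begin{equation}\label{eq:identity}
\pi_y^N(f)-\pi_y(f)
=(\pi_0^N-\pi_0)(\ell_yf)-\pi_y^N(f)\,(\pi_0^N-\pi_0)(\ell_y).
\end{equation}
We have $|\pi_y^N(f)|\le\|f\|_\infty$, and
$\|(\pi_0^N-\pi_0)(\varphi)\|_2^2=\operatorname{Var}_{\pi_0}(\varphi)/N
\le\pi_0(\varphi^2)/N$ for $\varphi\in L^2(\pi_0)$. So each of the two terms
has $L^2$ norm at most $\|\ell_y\|_{L^2(\pi_0)}\|f\|_\infty/\sqrt N$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Squaring the bound of Theorem~\ref{thm:fixed} and integrating against $\eta$
gives $C_2^2\le4K_2$. For the converse, fix $N$ and put $\mu=\pi_Y^N-\pi_Y$ and
$L=\ell_Y(X^1)$, so that $K_2=\E[L^2]$.

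\medskip\noindent\emph{Random signs.}
Let $(\varepsilon_k)_{k\in\mathbb Z^{d_x}}$ be iid fair signs, independent of
$Y$ and the particles, and let $f_n(x)=\varepsilon_{\lfloor nx\rfloor}$. Every
realisation of $f_n$ is a test function of norm one, and the covariance
$\E[f_n(x)f_n(x')]=\one\{\lfloor nx\rfloor=\lfloor nx'\rfloor\}$ tends to
$\one\{x=x'\}$. As $\mu$ has total variation at most $2$, Fubini's theorem and
bounded convergence give
\begin{equation}\label{eq:signs}
e_2(N)^2\ge\E[\mu(f_n)^2]
=\E\iint\one\{\lfloor nx\rfloor=\lfloor nx'\rfloor\}\,\mu(\sd x)\mu(\sd x')
\;\xrightarrow[n\to\infty]{}\;\E\sum_x\mu\{x\}^2 .
\end{equation}
For $x\notin A$ we have $\pi_Y\{x\}=0$, so $\mu\{x\}$ is the sum of the
(positive) weights of the particles at $x$. Hence, by symmetry,
\begin{equation}\label{eq:ess}
e_2(N)^2\ge\E\sum_{i:\,X^i\notin A}(w^i)^2
=N\,\E\big[(w^1)^2;\,X^1\notin A\big].
\end{equation}

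\medskip\noindent\emph{Jensen's inequality.}
We have $w^1=L/(L+R)$, where $R=\sum_{j=2}^N\ell_Y(X^j)$ has conditional mean
$N-1\le N$ given $(Y,X^1)$. The function $r\mapsto(L+r)^{-2}$ is convex and
decreasing, so \eqref{eq:ess} yields
\[
C_2^2\ge N\,e_2(N)^2
\ge\E\Big[\Big(\frac{NL}{L+N}\Big)^2;\,X^1\notin A\Big].
\]
The right-hand side increases to $\E[L^2;X^1\notin A]$ as $N\to\infty$. For a
non-atomic prior this is $K_2$, and the proof is complete.

\medskip\noindent\emph{Atoms.}
For $a\in A$,
\begin{equation}\label{eq:atoms}
\E[L^2;X^1=a]=\E\big[\pi_Y\{a\}\,\ell_Y(a)\big]\le\E[\ell_Y(a)]
=\int_\mY g(y\mid a)\,\sd y=1 .
\end{equation}
Adding these contributions gives $K_2\le C_2^2+m$. \qed

\section{Proof of Theorem~\ref{thm:Lp}}\label{app:Lp}

\noindent\emph{Upper bounds.}
For $p\le2$, Theorem~\ref{thm:fixed} also bounds the $L^p$ error at fixed $y$.
Raise it to the power $p$ and integrate against $\eta$. For $p>2$, the
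Marcinkiewicz--Zygmund inequality \cite[Section~10.3]{CT} and Minkowski's
inequality give, for iid centred r.v.s $Z_i$,
\[
\Big\|\sum_{i=1}^NZ_i\Big\|_p\le
b_p\Big\|\sum_{i=1}^NZ_i^2\Big\|_{p/2}^{1/2}\le b_p\sqrt N\,\|Z_1\|_p,
\]
where $b_p$ depends only on $p$. Each term in \eqref{eq:identity} then has
$L^p$ norm at most $2b_p\|\ell_y\|_{L^p(\pi_0)}\|f\|_\infty/\sqrt N$.
Integrating as before gives the claim with $B_p=4b_p$.

\medskip\noindent\emph{Lower bounds.}
We use Khintchine's inequality, with its classical fourth-moment proof. Let
$Z=\sum_kc_k\varepsilon_k$, where $\sum_k|c_k|<\infty$, and let
$\sigma^2=\sum_kc_k^2$. Then $\E[Z^4]\le3\sigma^4$, and H\"older's inequality
gives $\sigma^2\le\E[|Z|]^{2/3}\E[Z^4]^{1/3}$. Hence
$\sigma\le\kappa_p\|Z\|_p$, with $\kappa_p=\sqrt3$ for $1\le p<2$ and,
trivially, $\kappa_p=1$ for $p\ge2$.

Apply this to $Z=\mu(f_n)$, conditionally on $Y$ and the particles. Here
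$\sigma^2$ is the double integral in \eqref{eq:signs}. Letting $n\to\infty$ as
in Appendix~\ref{app:main}, we obtain
\[
\|T_N^{1/2}\|_p\le\kappa_pC_p,\qquad\text{where}\quad
T_N:=N\sum_{i:\,X^i\notin A}(w^i)^2
=\frac{\pi_0^N(\ell_Y^2\one_{A^c})}{\pi_0^N(\ell_Y)^2}.
\]
By the strong law of large numbers, applied conditionally on $Y$,
$T_N\to\pi_0(\ell_Y^2\one_{A^c})$ almost surely. Fatou's lemma and the triangle
inequality now give
\[
K_p^{1/p}\le\kappa_pC_p+\big\|\pi_0(\ell_Y^2\one_A)^{1/2}\big\|_p .
\]
The last term vanishes if $m=0$. If $p\le2$, it is at most
$\E[L^2;X^1\in A]^{1/2}\le\sqrt m$, by \eqref{eq:atoms}. \qed

\end{document}
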